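\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\tr}{tr}

\title{Constrained Information Design with Few Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doval and Skreta show that an information design problem with $N$ states and $m$ constraints is solved by a concave hull in $N+m$ dimensions, so that $N+m$ signals suffice. We determine, up to universal constants, what can be achieved with fewer. Suppose the constraint functions take values in $[0,1]$. For $1\le s\le m$, we show that $N+s$ signals suffice to keep Bayes plausibility exact, lose nothing in the objective, and meet every constraint within $60\sqrt{\log(m/s)/s}$. This tolerance does not depend on $N$. It vanishes at $s=m$, where the known result is recovered. For objectives with values in $[0,1]$, and allowing both equality and inequality constraints, we give matching upper and lower bounds on the worst-case loss for every $N\ge2$, $m\ge1$ and number of signals. With $N$ signals, this loss is of order $\min\{1,(\log(1+m^3/N^2)/N)^{1/3}\}$. We apply the results to participation constraints and to persuasion of a privately informed receiver.
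\end{abstract}

\section{Introduction}

This paper studies constrained information design when signals are scarce. Without constraints, a designer needs no more signals than there are states \citep{KG}. Constraints change this. Building on \citet{LT}, \citet{DS} prove that a problem with $N$ states and $m$ constraints has the value of a concavification with $m$ extra coordinates, and conclude that $N+m$ signals are enough. \citet{BTZ} show that this count cannot be lowered.

In applications $m$ can be large: there may be a constraint for each audience, each protected group, or each type of receiver. The known results do not say what happens when the designer has fewer than $N+m$ signals. The following example shows that the exact count can be a poor guide.

\begin{example}[A tight but fragile count]\label{ex:fragile}
There are two equally likely states. Let $m$ be even, $n=m+2$, and $x_i=(2i-1)/(2n)$ for $i=1,\dots,n$. The designer earns $1$ if the posterior is one of the $x_i$ and $0$ otherwise. The $m$ constraints require that each of $x_2,\dots,x_{n-1}$ be induced with probability $1/n$. The only solution is the uniform distribution on the $x_i$, which uses $m+2$ signals.

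Now take an even $k\le n$ and spread the probability evenly over $k/2$ pairs $\{x_i,1-x_i\}$. This distribution is Bayes plausible, earns $1$, and misses no constraint by more than $1/k$, however large $m$ is.
\end{example}

One might try to extend Example~\ref{ex:fragile} to all problems by sampling posteriors from an optimal distribution. But a sample does not average to the prior, so it does not define an experiment. Reweighting need not help. If $N$ equally likely states are fully revealed, it takes about $N\log N$ draws before the prior even lies in the convex hull of the sample.

Theorem~\ref{thm:main} shows that the difficulty can be overcome at an additive cost of $N$ signals. For constraint functions with values in $[0,1]$ and $1\le s\le m$, the concave hull of Doval and Skreta can be matched with $N+s$ signals once each constraint is given a tolerance
\[
60\sqrt{\frac{\log(m/s)}{s}}.
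\]
Bayes plausibility holds exactly, and the objective does not fall. At $s=m$ the tolerance is zero and we are back at their result. For small $s$, the theorem says that $N+O(\varepsilon^{-2}\log(1+m))$ signals suffice for tolerance $\varepsilon$. For $s$ near $m$, it says that $r\le m/2$ signals can be saved at a tolerance of order $\sqrt r/m$, with no logarithmic factor. Under a Slater condition, inequality constraints can instead be met exactly, at a small cost in a bounded objective (Corollary~\ref{cor:slater}).

Theorem~\ref{thm:sharp} shows that this tolerance is optimal up to a constant. It also allows the designer to give up part of a bounded objective, and finds the order of the worst-case loss for every number of signals, including numbers below $N$. One consequence is that $N$ signals have vanishing worst-case loss as $N$ grows if and only if $\log m=o(N)$ (Corollary~\ref{cor:regimes}). The lower bounds use equality constraints. We extend them to problems with $m\ge2$ inequalities and no equalities when there are at most $N+m/6$ signals (Corollary~\ref{cor:ineq}). Beyond that range we do not determine the worst case for such problems.

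\paragraph{Related Literature:}
\citet{Zhong} and \citet{DK} give other treatments of concavification and duality under constraints. \citet{BTZ} compute approximate solutions when $N$ is fixed, and their guarantee on the number of signals is $N+m$. \citet{DKQ} and \citet{AT} limit the number of signals in problems without constraints of this kind.

Our results are also approximate Carath\'eodory theorems. Maurey's sampling argument \citep{Pisier,Barman} approximates $m$ bounded expectations with $k$ atoms and error $O(\sqrt{\log(2m)/k})$. \citet{RR} use discrepancy theory \citep{Spencer,LM} to improve this to $O(\sqrt{\log(2m/k)/k})$. That bound does not preserve a prior, and it does not vanish as $k$ approaches the exact Carath\'eodory number.

The closest result that preserves linear equations is due to \citet{WL}. They sparsify a probability vector without bias, spend one atom per preserved equation, and find the sharp bound on the covariance. In our setting this gives each constraint, taken separately, a mean squared error of order $(m-s)/(sm)$. A union bound based on these variances loses a factor of order $\sqrt m$ in the largest violation. Theorem~\ref{thm:main} controls the largest violation at its optimal order.

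Our proofs borrow several ideas. Freezing constraints along a random walk is from \citet{LM}, and \citet{WL} use a martingale that deletes atoms one at a time. Rounding by projecting a Gaussian vector is from \citet{Rothvoss}. We combine it with the change of density of \citet{Lewis} and with the link between projections and face dimensions in \citet{MW}. In the lower bound, sign matrices are used in the spirit of \citet{KY}. Extra states serve to use up signals, much as protected coordinates use up atoms in \citet{WL}.

\section{The design problem with a signal budget}

\paragraph{Primitives:}
The set of states is $\Omega=\{\omega_1,\dots,\omega_N\}$ and the prior is $\mu_0\in\Delta(\Omega)$. A distribution $\tau$ over posteriors is \emph{Bayes plausible} if its mean is $\mu_0$. The number of signals it requires is $|\supp\tau|$. The objective $f$ and the constraint functions $g=(g_1,\dots,g_{m+\ell})$ are real-valued Borel functions on $\Delta(\Omega)$. Given a vector of targets $\gamma$, constraint $j$ is either the inequality $\E_\tau g_j\ge\gamma_j$ or the equality $\E_\tau g_j=\gamma_j$.

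\paragraph{Assumptions:}
We consider only distributions under which $f$ and $g$ are integrable. The first $m$ constraints are \emph{flexible}: they may be given a tolerance, and their functions take values in $[0,1]$. Any bounded constraint can be rescaled to this form. The other $\ell$ constraints are \emph{rigid}: they must hold exactly, and their functions need not be bounded. No continuity is assumed. Logarithms are natural, and $a\asymp b$ means that $a$ and $b$ are within universal constant factors of each other.

\paragraph{The program:}
The designer's value is
\begin{equation}\tag{CID}\label{eq:cid}
V(\mu_0,\gamma)=\sup\{\E_\tau f:\ \tau\text{ is Bayes plausible and satisfies the constraints at }\gamma\},
\end{equation}
with $\sup\emptyset=-\infty$. Let $f^g(\mu,\gamma)$ equal $f(\mu)$ if the point mass at $\mu$ satisfies the constraints at $\gamma$, and $-\infty$ otherwise. Let $\cav f^g$ be the smallest concave function above $f^g$. Theorem 3.1 of \citet{DS} states that
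\begin{equation}\label{eq:ds}
V(\mu_0,\gamma)=\cav f^g(\mu_0,\gamma).
\end{equation}
Their Corollary 3.1 adds that, if the value is attained, it is attained with $N+\ell+m$ signals.

Write $V_k(\mu_0,\gamma)$ for the value of \eqref{eq:cid} under the added restriction $|\supp\tau|\le k$. Let $B_\varepsilon(\gamma)$ be the set of vectors that differ from $\gamma$ by at most $\varepsilon$ in each flexible coordinate and agree with $\gamma$ in the rigid ones. The value with $k$ signals and tolerance $\varepsilon$ is
\[
V_k^\varepsilon(\mu_0,\gamma)=\sup_{\gamma'\in B_\varepsilon(\gamma)}V_k(\mu_0,\gamma').
\]

\begin{definition}[The rate]
Let $\rho(m,s)=0$ if $s\ge m$. If $s<m$, let
\[
\rho(m,s)=\begin{cases}\min\bigl\{1,\sqrt{\log(m/s)/s}\bigr\}&\text{if }s>0,\\ 1&\text{if }s\le0.\end{cases}
\]
\end{definition}
The function $\rho$ is nonincreasing in $s$, and $\rho(m,m-r)\asymp\sqrt r/m$ for $1\le r\le m/2$.

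\section{Main results}\label{sec:main}

The first theorem extends \eqref{eq:ds} and its support bound to every budget between $N+\ell$ and $N+\ell+m$. The proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}[Concavification with a signal budget]\label{thm:main}
Let $s\in\{0,\dots,m\}$, $k=N+\ell+s$, and $\varepsilon=60\rho(m,s)$. For every Bayes plausible $\tau$ there is a Bayes plausible $\tau'$ with
\begin{equation}\label{eq:reduce}
|\supp\tau'|\le k,\qquad \E_{\tau'}f\ge\E_\tau f,\qquad \E_{\tau'}g\in B_\varepsilon(\E_\tau g).
\end{equation}
If $\tau$ has finite support, one can take $\supp\tau'\subseteq\supp\tau$. Consequently, for every $\gamma$,
\begin{equation}\label{eq:sandwich}
\cav f^g(\mu_0,\gamma)\ \le\ V_k^\varepsilon(\mu_0,\gamma)\ \le\ \sup_{\gamma'\in B_\varepsilon(\gamma)}\cav f^g(\mu_0,\gamma').
\end{equation}
\end{theorem}

When $s=m$, the two ends of \eqref{eq:sandwich} coincide, which is the result of Doval and Skreta. When $s<m$, each state and each rigid constraint still costs one signal, but the flexible constraints share the remaining $s$. The objective costs no signal and need not be bounded. We have not tried to optimize the constant $60$.

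The proof has two parts. For $s\le3m/4$, we round the weights of $\tau$ at random to a low-dimensional face of the polytope of acceptable weights. Neither the dimension of that face nor the error depends on how many equations define the polytope. For $s>3m/4$, we delete signals one at a time. A trace argument supplies a deletion whose effect on the constraints is small both in the maximum norm and in the Euclidean norm. Having both bounds at once is what avoids a logarithmic loss.

Solving for $s$ gives the number of signals that suffices at a given tolerance.

\begin{cor}\label{cor:count}
Let $m\ge1$, $\varepsilon>0$, and $\delta=\varepsilon/60$. Then \eqref{eq:reduce} and \eqref{eq:sandwich} hold with
\[
k=N+\ell+\left\lceil\frac{\log(1+m\delta^2)}{\delta^2}\right\rceil\le N+\ell+m.
\]
\end{cor}

If the flexible constraints can be satisfied strictly, no violation is needed.

\begin{cor}\label{cor:slater}
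Suppose that $f$ takes values in $[0,1]$ and that the flexible constraints are inequalities. Suppose also that some feasible distribution satisfies each of them with slack at least $\eta>0$. If $s\in\{0,\dots,m\}$ and $60\rho(m,s)\le\eta$, then
\[
\cav f^g(\mu_0,\gamma)-\frac{60\rho(m,s)}{\eta}\ \le\ V_{N+\ell+s}(\mu_0,\gamma)\ \le\ \cav f^g(\mu_0,\gamma).
\]
\end{cor}

\subsection{The worst-case loss}

We now ask whether the designer could do better, possibly by giving up part of the objective. In the rest of this section $\ell=0$ and $f$ takes values in $[0,1]$.

\begin{definition}[Loss]
In a feasible problem, the \emph{violation} of constraint $j$ by $\tau$ is $(\gamma_j-\E_\tau g_j)_+$ for an inequality and $|\gamma_j-\E_\tau g_j|$ for an equality. The \emph{loss} of a Bayes plausible $\tau$ is the largest of $V(\mu_0,\gamma)-\E_\tau f$ and the $m$ violations. Define
\[
\Loss(N,m,k)=\sup_{\text{problems}}\ \inf_{|\supp\tau|\le k}\ \text{loss of }\tau,
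\]
where the supremum is over feasible problems with $N$ states and $m$ constraints.
\end{definition}

\begin{theorem}[Order of the worst-case loss]\label{thm:sharp}
There is a universal constant $c>0$ such that the following hold for all $N\ge2$ and $m\ge1$.
\begin{enumerate}
\item For every $k\ge1$, we have $c\,\Phi(N,m,k)\le\Loss(N,m,k)\le60\,\Phi(N,m,k)$, where
\[
\Phi(N,m,k)=\min_{t\in\{0,1,2,\dots\}}\left\{\frac tN+\rho(m,k-N+t)\right\}.
\]
\item For every $s\in\{0,\dots,m-1\}$, there is a feasible problem in which every Bayes plausible $\tau$ with $|\supp\tau|\le N+s$ and $\E_\tau f\ge V(\mu_0,\gamma)$ violates some constraint by at least $c\,\rho(m,s)$.
\end{enumerate}
The lower bounds hold for problems with a full-support prior, an upper-semicontinuous objective, and continuous equality constraints.
\end{theorem}

Part 2 says that the tolerance in Theorem~\ref{thm:main} has the right order for every $N\ge2$. The formula in part 1 describes a trade-off. The designer can free $t$ signals by pooling rare posteriors, at a cost of order $t/N$, and spend them on the constraints. In the worst case nothing else does better by more than a constant factor. Two ranges have a closed form.

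\begin{cor}\label{cor:regimes}
Let $N\ge2$ and $m\ge1$. If $k\ge2N$, then $\Loss(N,m,k)\asymp\rho(m,k-N)$. Moreover,
\[
\Loss(N,m,N)\asymp\min\left\{1,\left(\frac{\log(1+m^3/N^2)}{N}\right)^{1/3}\right\}.
\]
In particular, as $N\to\infty$, $\Loss(N,m,N)\to0$ if and only if $\log m=o(N)$.
\end{cor}

Consider a designer who keeps to the $N$ signals that suffice without constraints. Her worst-case loss is of order $m/N$ as long as $m\le N^{2/3}$. Past that point it depends on $m$ only through a logarithm.

\subsection{Inequality constraints}

Many applications have no equality constraints. This does not change the order of the loss when the budget is well below $N+m$.

\begin{cor}\label{cor:ineq}
Let $N\ge2$, $m\ge2$, and $1\le k\le N+m/6$. The worst-case loss over feasible problems with $N$ states and $m$ inequality constraints is $\asymp\Phi(N,m,k)$.
\end{cor}

\section{Applications}\label{sec:apps}

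The two applications below follow directly from Section~\ref{sec:main}, so we give the arguments in the text.

\subsection{Participation of many audiences}

\citet{DS} consider a news platform that must keep two audiences. Suppose there are $m\ge1$ audiences instead. Audience $j$ has indirect utility $g_j(\mu)\in[0,1]$ and stays if its expected utility is at least $\gamma_j$. The platform's payoff is $f(\mu)\in[0,1]$.

\begin{prop}
Suppose some experiment gives every audience a surplus of at least $\eta>0$ over its outside option. For every $\zeta\in(0,1]$, the platform's value when it is restricted to
\[
N+\left\lceil\left(\frac{60}{\zeta\eta}\right)^2\log(1+m)\right\rceil
\]
signals, and must keep every audience, is within $\zeta$ of its unrestricted value.
\end{prop}

Indeed, put $\delta=\zeta\eta/60\le1$. The proof of Corollary~\ref{cor:count} shows that $s=\lceil\delta^{-2}\log(1+m\delta^2)\rceil$ satisfies $60\rho(m,s)\le\zeta\eta$, and Corollary~\ref{cor:slater} applies.

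\subsection{Menus for a privately informed receiver}

As in \citet{KMZL}, a receiver has a private type $\theta$, independent of the state, and picks an experiment $\tau_\theta$ from a menu. There are $M$ types. Type $\theta$ acts optimally at each posterior and has indirect utility $U(\mu,\theta)\in[0,1]$. The designer's indirect utility is $v(\mu,\theta)$, and menus are evaluated under truthful reports. Proposition 4.4 of \citet{DS} bounds the number of signals in each experiment by $N+M$.

\begin{prop}
Let $\varepsilon>0$ and $\delta=\varepsilon/120$. Every incentive compatible menu can be replaced by a menu that gives the designer at least the same payoff, in which no type gains more than $\varepsilon$ by misreporting, and in which each experiment has at most $N+\lceil\delta^{-2}\log(1+M\delta^2)\rceil$ signals.
\end{prop}

To see this, apply Corollary~\ref{cor:count} to each $\tau_\theta$, with objective $v(\cdot,\theta)$, the $M$ flexible functions $U(\cdot,\theta')$, and tolerance $\varepsilon/2$. Each type's value for each experiment moves by at most $\varepsilon/2$. Because the new distributions are exactly Bayes plausible, the receiver's actions remain exact best responses.

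\appendix
\section{Auxiliary results and proofs for Section~\ref{sec:main}}\label{app:main}

We use three published results.
\begin{itemize}
\item \emph{Finite support} (\citealp{RW}; Proposition A.1 in \citealp{DS}). The expectation of an integrable random vector in a Euclidean space is a convex combination of finitely many of its values.
\item \emph{Gaussian concentration} \citep[Theorem 5.5]{BLM}. If $G$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\E e^{F(G)-\E F(G)}\le e^{L^2/2}$.
\item \emph{Nets} \citep{HW,KPW}. There is a universal $C$ with the following property. Take a probability distribution on a finite set, a family of subsets of VC dimension at most $D\ge1$, and $p\in(0,1/2]$. Then some set of at most $CDp^{-1}\log(1/p)$ points meets every member of the family that has probability at least $p$. Halfspaces in $\R^n$ have VC dimension $n+1$.
\end{itemize}

\subsection{Rounding to a low-dimensional face}

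The first lemma is Lewis's change of density. We include its short proof.

\begin{lemma}\label{lem:lewis}
Let $W\subseteq\R^n$ be a subspace of dimension $d\ge1$ on which no coordinate vanishes identically. There is a strictly positive probability vector $\nu$ such that, for the inner product $\langle u,v\rangle_\nu=\sum_iu_iv_i/\nu_i$, the standard Gaussian vector $G$ of $W$ satisfies $\E(G_i/\nu_i)^2=d$ for all $i$.
\end{lemma}
\begin{proof}
Let the columns of $B$ be a basis of $W$, and let $b_i^\top\ne0$ be the rows of $B$. Put $M(\nu)=\sum_ib_ib_i^\top/\nu_i$. Since $M(\nu)\succeq B^\top B+(1/\nu_i-1)b_ib_i^\top$ for each $i$, the function $\log\det M(\nu)$ tends to infinity at the boundary of the simplex. It therefore has a strictly positive minimizer $\nu$.

By the first-order conditions, $b_i^\top M^{-1}b_i/\nu_i^2$ does not depend on $i$. Multiplying by $\nu_i$ and summing shows that the common value is $\tr(M^{-1}M)=d$. The columns of $BM^{-1/2}$ are an orthonormal basis of $W$ for $\langle\cdot,\cdot\rangle_\nu$. Hence $\E G_i^2=b_i^\top M^{-1}b_i=d\nu_i^2$.
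\end{proof}

For a polytope $Q$ and $x\in Q$, let $d(x)$ be the dimension of the smallest face of $Q$ that contains $x$.

\begin{lemma}\label{lem:round}
Let $Q$ be a polytope of probability vectors in $\R^n$, let $w\in Q$, and let $\sigma>0$. There is a random $X\in Q$ with finitely many values such that $\E d(X)\le129/\sigma^2$ and
\begin{equation}\label{eq:subg}
\E e^{\langle h,X-w\rangle}\le e^{\sigma^2\|h\|_\infty^2/2}\qquad\text{for all }h\in\R^n.
\end{equation}
\end{lemma}
\begin{proof}
We first obtain \eqref{eq:subg} together with the weaker bound
\begin{equation}\label{eq:oneround}
\E d(X)\le\frac{d(w)}4+\frac{32}{\sigma^2},
\end{equation}
and then iterate. Write $d=d(w)$. If $d=0$, take $X=w$. Otherwise let $w+P$ be the smallest face containing $w$, and let $W$ be the linear span of $P$. Then $0$ is interior to $P$ in $W$. Discard the coordinates that vanish on $W$, and take $\nu$ and $G$ from Lemma~\ref{lem:lewis}. Let $\Pi:W\to P$ be the nearest-point map for $\|\cdot\|_\nu$. It is $1$-Lipschitz.

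\emph{Step 1: removing the bias.} The function $\psi(y)=\max_{x\in P}\{\langle x,y\rangle_\nu-\|x\|_\nu^2/2\}$ is convex and differentiable on $W$, with gradient $\Pi$. If $P$ contains the ball of radius $\eta>0$ about $0$, Jensen's inequality gives
\[
\E\psi(a+\sigma G)\ge\psi(a)\ge\eta\|a\|_\nu-\eta^2/2 .
\]
So $a\mapsto\E\psi(a+\sigma G)$ has a minimizer $a$. Since $\Pi$ is bounded, we may differentiate under the expectation, and we get $\E\Pi(a+\sigma G)=0$. Set $X=w+\Pi(a+\sigma G)$.

For $u\in W$, Cauchy--Schwarz gives $|\langle h,u\rangle|\le\|h\|_\infty\|u\|_\nu$. Thus $\langle h,X-w\rangle$ is a $\sigma\|h\|_\infty$-Lipschitz function of $G$ with mean zero. Gaussian concentration gives \eqref{eq:subg}.

\emph{Step 2: the dimension of the face.} The preimages under $\Pi$ of the relative interiors of the faces of $P$ partition $W$ into finitely many convex sets. On each of them, $\Pi$ is the orthogonal projection onto the affine hull of the corresponding face. So almost everywhere the divergence of $\Pi$ equals the dimension of that face. Let $u=\Pi(a+\sigma G)-\Pi(a)$ and $\xi_i=G_i/\nu_i$. Gaussian integration by parts gives
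\[
\sigma\,\E d(X)=\E\langle G,u\rangle_\nu=\E\sum_i\xi_iu_i .
\]
The vector $u$ is a difference of two probability vectors, so $\|u\|_1\le2$. Also $\|u\|_\nu\le\sigma\|G\|_\nu$. Truncating $\xi_i$ at $2\sqrt d$ yields
\[
\sum_i\xi_iu_i\le4\sqrt d+\Bigl(\sum_i\nu_i\bigl(|\xi_i|-2\sqrt d\bigr)_+^2\Bigr)^{1/2}\sigma\|G\|_\nu .
\]
Each $\xi_i$ is centered normal with variance $d$, and $\E\|G\|_\nu^2=d$. For a standard normal $Z$,
\[
\E(|Z|-2)_+^2=10\Pr(Z>2)-\frac{4e^{-2}}{\sqrt{2\pi}}<0.012<\frac1{64}.
\]
By Cauchy--Schwarz, $\sigma\,\E d(X)\le4\sqrt d+\sigma d/8$. Since $4\sqrt d/\sigma\le d/8+32/\sigma^2$, this proves \eqref{eq:oneround}.

Now replace $X$ by its conditional expectation given its smallest face. This leaves that face unchanged, preserves \eqref{eq:subg} by Jensen's inequality, and leaves finitely many values.

\emph{Step 3: iteration.} Apply the construction $J$ times, each time starting from the previous outcome. In round $j$ use $\sigma_j^2=\sigma^22^{-(J-j+1)}$. Since $\sum_j\sigma_j^2\le\sigma^2$, successive conditioning gives \eqref{eq:subg} for the final point $X$. By \eqref{eq:oneround},
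\[
\E d(X)\le4^{-J}n+\sum_{j=1}^J4^{-(J-j)}\frac{32}{\sigma_j^2}\le4^{-J}n+\frac{128}{\sigma^2}.
\]
Take $J$ large.
\end{proof}

\subsection{Deleting one signal}

\begin{lemma}\label{lem:step}
Let $x\in\R^n$ be a strictly positive probability vector. Let $H$ be a $p\times n$ matrix with entries in $[-1,1]$, where $1\le p\le m$. Let $r\ge1$, and let $W\subseteq\R^n$ be a subspace of dimension $d\ge\max\{m/2,\,p-r\}$. Then some $v\in W$ satisfies
\[
\max_i\frac{|v_i|}{x_i}=1,\qquad\|Hv\|_\infty\le\frac{10\sqrt r}m,\qquad\|Hv\|_2\le\frac5{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Put $a=10\sqrt r/m$ and $b=5/\sqrt m$. Give $\R^p$ the norm $\|y\|=\max\{\|y\|_\infty/a,\|y\|_2/b\}$. Suppose the lemma fails. By homogeneity, $|v_i|/x_i\le\|Hv\|$ for all $v\in W$ and all $i$. So $Hv\mapsto v_i/x_i$ is a well-defined linear functional on $HW$ of norm at most $1$. By Hahn--Banach it extends to a vector $z_i\in\R^p$ of dual norm at most $1$. The dual of a maximum of two norms is the infimal convolution of their duals. Hence
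\[
z_i=z_i'+z_i'',\qquad\|z_i'\|_1\le1/a,\qquad\|z_i''\|_2\le1/b .
\]
Let $Z,Z',Z''$ be the $n\times p$ matrices with these rows, and let $D=\operatorname{diag}(x)$. Define $T=D^{1/2}ZHD^{1/2}$, and define $T'$ and $T''$ in the same way from $Z'$ and $Z''$.

Since $ZHv=D^{-1}v$ on $W$, the matrix $T$ acts as the identity on $\widetilde W=D^{-1/2}W$. Its range contains $\widetilde W$ and has dimension at most $p$. Let $P$ be the orthogonal projection onto $\widetilde W$. Let $R$ be the orthogonal projection onto the orthogonal complement of $\widetilde W$ within the range of $T$. Then $R$ has rank at most $p-d\le r$, and $(I-R)T=PT$. As $\tr(PT)=\tr(TP)=\tr P=d$, we obtain
\begin{equation}\label{eq:trace}
d=\tr T'-\tr(RT')+\tr\bigl((I-R)T''\bigr).
\end{equation}

Write $\|\cdot\|_F$ for the Frobenius norm. The $(i,j)$ entry of $T'$ has absolute value at most $\sqrt{x_ix_j}/a$. Therefore $|\tr T'|\le1/a$ and $\|T'\|_F\le1/a$. It follows that $|\tr(RT')|\le\|R\|_F\|T'\|_F\le\sqrt r/a$. Finally,
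\[
\bigl|\tr\bigl((I-R)T''\bigr)\bigr|\le\|D^{1/2}Z''\|_F\,\|HD^{1/2}\|_F\le\sqrt p/b .
\]
So \eqref{eq:trace} gives $d\le2\sqrt r/a+\sqrt m/b=2m/5$. This contradicts $d\ge m/2$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the finite support result, applied to $(\mu,f(\mu),g(\mu))$, we may assume that $\tau$ has finite support. Consider the nonnegative weights on this support that have the same mean and the same expectation of $g$. They form a polytope defined by $N+\ell+m$ equations, since the equations for the mean already force the weights to sum to one. A vertex that maximizes the expectation of $f$ has at most $N+\ell+m$ positive coordinates. This proves \eqref{eq:reduce} when $s=m$.

If $\rho(m,s)=1$, run the same argument without the flexible constraints. It gives at most $N+\ell$ posteriors, and each flexible expectation moves by at most $1$.

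We may thus assume that $1\le s<m$ and $\rho(m,s)^2=\log(m/s)/s$. We may also assume that $\tau$ has posteriors $\mu_1,\dots,\mu_n$ with positive weights $w$, where $n\le N+\ell+m$. Let $A$ be the $(N+\ell+1)\times n$ matrix whose $i$th column lists $\mu_i$, the rigid constraint functions at $\mu_i$, and $f(\mu_i)$. For $j\le m$, let $h_j=(g_j(\mu_i))_i\in[0,1]^n$. It suffices to find a point with at most $k$ positive coordinates in
\[
Q=\{x\in\R_+^n:\ Ax=Aw,\ \ |\langle h_j,x-w\rangle|\le\varepsilon\text{ for all }j\le m\}.
\]
Every point of $Q$ is a probability vector.

\emph{Case 1: $s\le3m/4$.} For $x\in Q$, let $t(x)$ count the indices $j$ with $|\langle h_j,x-w\rangle|=\varepsilon$. The directions of the smallest face containing $x$ are the vectors supported on $\supp x$ that are annihilated by $A$ and by those $h_j$. Hence
\[
|\supp x|\le N+\ell+1+d(x)+t(x).
\]
Take $X$ from Lemma~\ref{lem:round} with $\sigma^2=258/s$. Then $\E d(X)\le s/2$. Moreover,
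\[
\frac{\varepsilon^2}{2\sigma^2}=\frac{3600}{516}\log(m/s)\ge6\log(m/s).
\]
By \eqref{eq:subg} and the Chernoff bound,
\[
\E t(X)\le2m\,e^{-\varepsilon^2/(2\sigma^2)}\le2s\,(s/m)^5\le2s\,(3/4)^5<s/2 .
\]
So $\E|\supp X|<k+1$, and some realization has at most $k$ positive coordinates.

\emph{Case 2: $s>3m/4$.} Put $r=m-s$, so that $1\le r<m/4$ and $n\le k+r$. We run a random walk that starts at $x=w$. Write $y_j=\langle h_j,x-w\rangle$, and call $j$ \emph{frozen} if $|y_j|>20\sqrt r/m$. The walk stops as soon as $|\supp x|\le k$ or more than $m/4$ indices are frozen.

Suppose it has not stopped, and let $p\ge3m/4$ be the number of unfrozen indices. Let $W$ consist of the vectors supported on $\supp x$ that are annihilated by $A$ and by the frozen $h_j$. Then
\[
\dim W\ge(k+1)-(N+\ell+1)-(m-p)=p-r\ge m/2 .
\]
Apply Lemma~\ref{lem:step} on the coordinates in $\supp x$, with the unfrozen $h_j$ as the rows of $H$. Move to $x+v$ or to $x-v$, each with probability $1/2$.

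The walk stays nonnegative and preserves $Ax$. A frozen $y_j$ never changes again, and any other $y_j$ changes by at most $10\sqrt r/m$ in one step. So at all times
\[
\|y\|_\infty\le30\sqrt r/m\le\varepsilon,
\]
where the last inequality holds because $\log(m/s)/s\ge(1-s/m)/m=r/m^2$. Thus the walk stays in $Q$.

The support never grows. At each step it shrinks with conditional probability at least $1/2$, because $|v_i|=x_i$ for some $i\in\supp x$. It can shrink at most $r$ times before the walk stops. The expected number of steps is therefore at most $2r$.

The signs are symmetric, so each step raises the conditional expectation of $\|y\|_2^2$ by $\|Hv\|_2^2\le25/m$. Since $y$ is bounded, $\E\|y\|_2^2\le50r/m$ when the walk stops. If more than $m/4$ indices are frozen, then $\|y\|_2^2>100r/m$. By Markov's inequality this has probability at most $1/2$. So with positive probability the walk stops with $|\supp x|\le k$. This proves \eqref{eq:reduce}.

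For \eqref{eq:sandwich}, let $\tau$ be feasible at $\gamma$. Then $\tau'$ is feasible at $\gamma+\E_{\tau'}g-\E_\tau g$, which lies in $B_\varepsilon(\gamma)$. Hence $V(\mu_0,\gamma)\le V_k^\varepsilon(\mu_0,\gamma)$. Both inequalities now follow from \eqref{eq:ds} and $V_k\le V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $z=m\delta^2$ and $s_0=\delta^{-2}\log(1+z)$. Then $0<s_0\le m$, so $\lceil s_0\rceil\le m$. The inequality $z\le(1+z)\log(1+z)$ gives
\[
\log(m/s_0)=\log\frac z{\log(1+z)}\le\log(1+z)=\delta^2s_0 .
\]
Thus $\rho(m,\lceil s_0\rceil)\le\rho(m,s_0)\le\delta$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slater}]
Let $\tau^\circ$ be feasible with slack $\eta$, and let $\lambda=60\rho(m,s)/\eta\le1$. For any feasible $\tau$, the mixture $(1-\lambda)\tau+\lambda\tau^\circ$ is feasible. It has slack $60\rho(m,s)$ in each flexible constraint, and its objective is at least $\E_\tau f-\lambda$. Applying \eqref{eq:reduce} to the mixture gives a feasible distribution with at most $N+\ell+s$ posteriors and no lower objective. Now use \eqref{eq:ds}.
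\end{proof}

\subsection{The lower bound}

We begin with the construction for two states.

\begin{lemma}\label{lem:hard}
There is a universal $c_0>0$ with the following property. For all integers $0\le s<m$, there are distinct $x_1,\dots,x_n\in(0,1)$ with average $1/2$ and continuous functions $\varphi_1,\dots,\varphi_m:[0,1]\to[0,1]$ such that every $u\in\R^n$ with at most $s+2$ nonzero coordinates satisfies
\[
e(u):=\max_{\varphi\in\{1,\,\mathrm{id},\,\varphi_1,\dots,\varphi_m\}}\Bigl|\sum_i\bigl(u_i-\tfrac1n\bigr)\varphi(x_i)\Bigr|\ \ge\ c_0\,\rho(m,s).
\]
\end{lemma}
\begin{proof}
Put $q=s+2$, and note that $q\le3s$ when $s\ge1$. Write $v_i=u_i-1/n$. In both cases below we take $x_i=(1+\cos\theta_i)/2$, where $\theta_i=\pi(i-1/2)/n$. Let $C$ be the constant in the net theorem. Fix a universal $K\ge3$ such that $6C\,2^{4b}(4b+1)\le K^b$ for all integers $b\ge1$.

\emph{Case 1: $m\le Kq$.} Let $n=\min\{m+2,2q\}$ and $r=n-q=\min\{m-s,q\}\ge1$. Let $\varphi_j(x)=(1+T_{j+1}(2x-1))/2$, where $T_j$ is the Chebyshev polynomial of degree $j$.

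The vectors $(\cos j\theta_i)_i$, for $j=0,\dots,n-1$, form an orthogonal basis of $\R^n$. Their squared norms are at least $n/2$. Each has the form $(2\varphi(x_i)-1)_i$ for some $\varphi$ in the definition of $e(u)$, so its inner product with $v$ is at most $3e(u)$ in absolute value. Parseval's identity gives $\|v\|_2^2\le18e(u)^2$. At least $r$ coordinates of $v$ equal $-1/n$, and $n\le2q$. Hence
\[
e(u)\ge\frac{\sqrt r}{9q}.
\]
If $s=0$, this is at least $1/18$. If $s\ge1$ and $r=m-s$, then $\log(m/s)\le r/s$, so $\rho(m,s)\le\sqrt r/s\le27e(u)$. If $s\ge1$ and $r=q$, then $e(u)\ge1/(9\sqrt{3s})$, while $\rho(m,s)\le\sqrt{\log(3K)/s}$. In each subcase the claim holds.

\emph{Case 2: $m>Kq$.} Let $n=2q$ and $b=\min\{q,\lfloor\log_K(m/q)\rfloor\}\ge1$. Apply the net theorem to halfspaces, the uniform distribution on $\{-1,1\}^n$, and $p=2^{-4b-1}$. The net has at most $K^bq\le m$ points. List them, with repetitions if needed, as $a^1,\dots,a^m$. Choose a continuous $\varphi_j:[0,1]\to[0,1]$ with $\varphi_j(x_i)=(1+a_i^j)/2$ for all $i$.

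Given $u$, at least $q$ coordinates of $v$ equal $-1/n$. Choose among them $b$ disjoint blocks of size $\beta=\lfloor q/b\rfloor\ge q/(2b)$. Let $a$ be a uniform sign vector and let $S$ be its sum over one block. Then $\E S^2=\beta$ and $\E S^4\le3\beta^2$. The Paley--Zygmund inequality and symmetry give $\Pr(S\le-\sqrt\beta/2)\ge3/32\ge2^{-4}$.

The blocks are independent. The coordinates outside them make an independent and symmetric contribution to $\langle a,v\rangle$, which is nonnegative with probability at least $1/2$. So with probability at least $p$,
\[
\langle a,v\rangle\ge\frac{b\sqrt\beta}{2n}\ge\frac16\sqrt{\frac bq}.
\]
Some $a^j$ lies in this halfspace. Since $\langle a^j,v\rangle\le3e(u)$, we get $e(u)\ge\sqrt{b/q}/18$.

If $b=q$ or $s=0$, this is at least $1/26$. Otherwise $b\ge\log(m/q)/(2\log K)$ and $m/s\le3m/q\le(m/q)^2$. Then $b/q\ge\log(m/s)/(12s\log K)$, which proves the claim.
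\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bound.} Fix $t\ge0$ and put $s=k-N+t$. If $s\le0$, then $\rho(m,s)=1$, and no loss in a feasible problem exceeds $1$. Suppose $s\ge1$. Apply Theorem~\ref{thm:main}, with $\min\{s,m\}$ in place of $s$, to a feasible distribution whose objective is within $\zeta>0$ of the value. The result has $n\le k+t$ posteriors and loss at most $60\rho(m,s)+\zeta$.

If $n>k$, then $t\ge1$. Replace the $n-k+1$ least likely posteriors by their barycenter. This preserves the mean and leaves at most $k$ posteriors. The probability that was moved is at most
\[
\frac{n-k+1}n\le\frac{t+1}{k+t}\le\frac{2t}N .
\]
The expectation of any function with values in $[0,1]$ changes by no more than this. Let $\zeta\to0$ and minimize over $t$.

\emph{The hard problems.} Fix $0\le s<m$ and take $x_i$ and $\varphi_j$ from Lemma~\ref{lem:hard}. Let $\alpha=1-(N-2)/(2N)\ge1/2$. The prior gives probability $\alpha/2$ to each of $\omega_1$ and $\omega_2$, and $1/(2N)$ to each other state.

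Let $\Gamma$ consist of the $n$ posteriors $\mu^i=(x_i,1-x_i,0,\dots,0)$ and the $N-2$ posteriors that reveal one of $\omega_3,\dots,\omega_N$. Let $f$ be the indicator of $\Gamma$. Write $\pi(\mu)=\mu(\omega_1)+\mu(\omega_2)$ and define
\[
g_j(\mu)=\pi(\mu)\,\varphi_j\bigl(\mu(\omega_1)/\pi(\mu)\bigr),
\]
with $g_j(\mu)=0$ when $\pi(\mu)=0$. These functions are continuous and take values in $[0,1]$.

Let $\tau^*$ put probability $\alpha/n$ on each $\mu^i$ and $1/(2N)$ on each of the other points of $\Gamma$. It is Bayes plausible. Impose the $m$ equalities $\E_\tau g_j=\E_{\tau^*}g_j$. The value of this problem is $1$.

Let $\tau$ be Bayes plausible, with at most $k$ posteriors and loss $\lambda$. Let $\beta=1-\E_\tau f\le\lambda$ be its mass outside $\Gamma$. Let $t$ be the number of states among $\omega_3,\dots,\omega_N$ whose revealing posterior is not in its support. The prior probability of these states must be carried by posteriors outside $\Gamma$. Hence
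\begin{equation}\label{eq:missing}
t\le2N\beta\le2N\lambda .
\end{equation}
The vector $u_i=\tau(\mu^i)/\alpha$ has at most $k-(N-2-t)=(k-N+t)+2$ nonzero coordinates.

Consider the functions $\pi(\mu)$, $\mu(\omega_1)$, and $g_j(\mu)$. Each takes values in $[0,1]$ and vanishes at the posteriors that reveal $\omega_3,\dots,\omega_N$. Each has an expectation under $\tau$ that is within $\lambda$ of its expectation under $\tau^*$. The mass outside $\Gamma$ contributes at most $\beta$ to it. So $\alpha\,e(u)\le\lambda+\beta\le2\lambda$. By Lemma~\ref{lem:hard},
\begin{equation}\label{eq:key}
k-N+t\le s\quad\Longrightarrow\quad\lambda\ge c_0\,\rho(m,s)/4 .
\end{equation}

\emph{Part 2.} Take $k=N+s$. If $\E_\tau f\ge1$, then $\beta=0$, so $t=0$ by \eqref{eq:missing}. The loss is then the largest violation, and \eqref{eq:key} applies.

\emph{Lower bound in part 1.} Write $\Phi=\Phi(N,m,k)$ and assume $\Phi>0$. Put $t_0=\lfloor N\Phi/2\rfloor$ and $s=\max\{0,k-N+t_0\}$. The definition of $\Phi$ gives
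\[
\rho(m,s)=\rho(m,k-N+t_0)\ge\Phi-t_0/N\ge\Phi/2 .
\]
In particular $s<m$, so we may use the hard problem for this $s$. If $\lambda<\Phi/4$, then \eqref{eq:missing} gives $t\le t_0$, and \eqref{eq:key} gives $\lambda\ge c_0\Phi/8$. Both parts therefore hold with $c=\min\{1/4,c_0/8\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Let $s=k-N\ge N$. Taking $t=0$ gives $\Phi\le\rho(m,s)$. For the converse, it suffices to consider $t<N$ with $\rho(m,s+t)<1$, since any other $t$ gives a term of at least $1$. For such $t$ we have $s+t\le2s$, and so
\[
\rho(m,s)^2\le\frac{\bigl(\log\frac m{s+t}\bigr)_++\frac ts}{s}\le2\rho(m,s+t)^2+\frac{t^2}{N^2}.
\]
Hence $\Phi\ge\rho(m,s)/\sqrt2$.

Now let $k=N$. Put $\Lambda=\log(1+m^3/N^2)$ and $t_*=(N^2\Lambda)^{1/3}$. Then $(\log2)^{1/3}\le t_*<m$. Also $(m/t_*)^3=(e^\Lambda-1)/\Lambda$, which lies between $e^{\Lambda/2}$ and $e^\Lambda$. Since $\Lambda/t_*=(t_*/N)^2$,
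\[
\frac16\Bigl(\frac{t_*}N\Bigr)^2\le\frac{\log(m/t_*)}{t_*}\le\frac13\Bigl(\frac{t_*}N\Bigr)^2 .
\]
The choices $t=0$ and $t=\lceil t_*\rceil\le2t_*$ give $\Phi\le\min\{1,3t_*/N\}$. Every $t\ge t_*$ has $t/N\ge t_*/N$. Every $t<t_*$ has $\rho(m,t)\ge\min\{1,t_*/(\sqrt6N)\}$. So $\Phi\asymp\min\{1,t_*/N\}$, and $t_*/N=(\Lambda/N)^{1/3}$. Finally, as $N\to\infty$, $\Lambda/N\to0$ if and only if $\log m=o(N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ineq}]
The upper bound follows from Theorem~\ref{thm:sharp}. For the lower bound, let $m'=\lfloor m/2\rfloor\ge m/3$ and take a hard problem with $m'$ equalities. Write each equality as two inequalities, using $g_j$ and $1-g_j$. If $m$ is odd, add a vacuous constraint. The loss of every distribution is unchanged, so the worst-case loss is at least $c\,\Phi(N,m',k)$. It remains to show that $\Phi(N,m,k)\le13\,\Phi(N,m',k)$.

Let $t$ attain $\Phi(N,m',k)$, and put $s=k-N+t$. If $s\le0$, then $\rho(m,s)=\rho(m',s)$. If $1\le s\le3m'/4$, then $\log(m/s)\le\log3+\log(m'/s)\le5\log(m'/s)$, so $\rho(m,s)\le\sqrt5\,\rho(m',s)$. In both cases the same $t$ gives the claim. If $s>3m'/4$, then $t>m/4-m/6=m/12$. Using $t+m$ in place of $t$ makes the term $\rho$ vanish, and gives $\Phi(N,m,k)\le13t/N$.
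\end{proof}

\end{document}
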